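# Latent-State Recovery by Gaussian NLL under Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic volatility model, the Gaussian negative log-likelihood (NLL) is minimized at the latent variance when the latent state is known. A forecaster, however, observes only returns. We determine the resulting minimal excess NLL within a factor of 8, for every Gaussian log-volatility process with independent Gaussian return shocks. The answer is the value of an explicit convex program, and an explicit forecast attains the upper bound. The factor does not depend on the number of assets, the window length, the dynamics, or the size of the state noise. We deduce a necessary and sufficient condition for the NLL minimizer to stay close to the latent state. For highly persistent volatility, we compute the excess NLL up to a bounded remainder, also allowing correlated return shocks. The minimizer can be arbitrarily far from a state that is estimable with bounded error. In the cyclic model of Huang and Wang, two past returns of an asset suffice to estimate its state, while the NLL minimizer needs exactly five.

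## 1 Introduction

Volatility forecasters are often trained with the Gaussian NLL, also called QLIKE (Patton, 2011). Huang and Wang (2026) find that networks trained in this way encode the latent log-volatility. Their Theorem 1 supports the choice of loss: conditionally on the latent state $h_{T+1}$, the expected NLL for asset $i$ has the unique minimizer $\exp(h_{i,T+1})$. A network cannot compute this forecast, because it never sees $h_{T+1}$. The minimizer among functions of past returns is known to be a conditional expectation, but this fact does not say how close it comes to the latent variance.

We study that gap at fixed parameter values and in arbitrary dimension. Existing filtering bounds mostly concern squared error in the log-volatility, or slowly moving states (Appendix E). They do not settle the question, since the excess NLL can diverge while the optimal squared error stays bounded.

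We obtain three results. First, the minimal excess NLL $G$ satisfies $\Phi\le G\le 8\Phi$, where $\Phi$ is the value of a convex program built from the latent covariance. The theorem of Huang and Wang is the case $\Phi=0$. Second, the best forecast that is log-linear in squared returns has excess NLL $O(G+G^2)$, and the square cannot be removed. This gives a simple criterion for latent-state recovery. Third, in the persistent limit the NLL minimizer projects the target onto a polyhedron, which yields exact thresholds for the window length.

A single constraint underlies all three results. A standard normal variable satisfies $\mathbb E|\varepsilon|^{-2w}<\infty$ only for $w<1/2$. A linear filter with finite NLL must therefore put weight less than $1/2$ on each log squared return.

## 2 Background and Setup

**Multivariate stochastic volatility process.** The model of Huang and Wang has $N$ assets and takes the form
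$$
r_t=\exp(h_t/2)\odot\varepsilon_t,\qquad h_{t+1}=\mu+A(h_t-\mu)+\eta_t, \tag{1}
$$
with independent shocks $\varepsilon_t\sim\mathcal N(0,\Sigma_\varepsilon)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$. Their calibration has $\Sigma_\varepsilon=I$, $\Sigma_\eta=\sigma_\eta^2I$ and $A=\rho O$. Here $\rho$ is close to one, and $O$ rotates each of $N/2$ orthogonal planes by the angle $2\pi/\omega$.

**General Gaussian dynamics.** We list the observed returns, over all assets and dates, as $r=(r_1,\dots,r_n)$, and call the target $r_*$. Thus
$$
r_j=e^{h_j/2}\varepsilon_j,\qquad r_*=e^{h_*/2}\varepsilon_* .
$$
The latent vector $(h,h_*)\in\mathbb R^{n+1}$ is Gaussian with an arbitrary, possibly singular, covariance $\widetilde K$. We write $K=\operatorname{Cov}(h)$. The latent vector, the shocks $\varepsilon\sim\mathcal N(0,R)$ and the shock $\varepsilon_*\sim\mathcal N(0,1)$ are independent, and $R$ is a nonsingular correlation matrix. After rescaling the returns by constants, we may assume that $(h,h_*)$ is centered.

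This setting covers (1) with any Gaussian initial state, window and horizon. The choice $\Sigma_\varepsilon=I$ gives $R=I$.

**Loss function.** Let $\ell(v;r_*)=\log v+r_*^2/v$. The expected loss of a positive forecast $v=v(r)$ exceeds that of $e^{h_*}$ by
$$
\mathcal E(v)=\mathbb E\big[e^{h_*}/v-1+\log v-h_*\big].
$$
Conditioning on $r$ gives the classical fact that the almost surely unique minimizer is $v^\star=\mathbb E[e^{h_*}\mid r]$. Its excess NLL is
$$
G=\mathcal E(v^\star)=\mathbb E[\log v^\star-h_*].
$$
The same number measures latent-state recovery by an optimal exponential output head:
$$
G\le \mathbb E|\log v^\star-h_*|\le G+\sqrt{8G}. \tag{2}
$$
For the upper bound, use $|x|=x+2x_-$ and $x_-^2\le 2(e^{-x}-1+x)$.

**Log squared returns.** Let $\psi$ be the digamma function, and put
$$
y_j=\log(r_j^2/2)-\psi(\tfrac12)=h_j+\xi_j .
$$
The variable $\xi_j+\psi(\frac12)=\log(\varepsilon_j^2/2)$ has density $e^{t/2-e^t}/\Gamma(\frac12)$. Hence $\xi_j$ has mean zero and variance $\nu=\pi^2/2$. For $\alpha>0$,
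$$
\varphi(\alpha):=\log\mathbb E\,e^{-(1/2-\alpha)\xi_j}
=\log\Gamma(\alpha)-\log\Gamma(\tfrac12)+(\tfrac12-\alpha)\psi(\tfrac12), \tag{3}
$$
and the expectation is infinite for $\alpha\le0$.

## 3 Optimality of Gaussian NLL under Partial Observation

This section answers three questions: how large $G$ is, how much a log-linear filter loses, and what the minimizer computes when volatility is very persistent. The proofs are in Appendices A–D.

### 3.1 A Dimension-Free Formula for the Optimal Loss

**The convex program.** For weights $w\in(-\infty,\frac12)^n$, we always write $\alpha_j=\frac12-w_j$. Let $\lambda_i(w)>0$ be the eigenvalues of
$$
(I+K/\nu)^{-1}\big(I+K^{1/2}\operatorname{diag}(\alpha)K^{1/2}\big).
$$
Define the nonnegative functions
$$
\varphi_0(\alpha)=\alpha\log(2\alpha)-\alpha+\tfrac12,\qquad
\chi(\lambda)=(\lambda-1-\log\lambda)\mathbf 1_{\{\lambda<1\}},
$$
and set
$$
V(w)=\tfrac12\operatorname{Var}(h_*-w\cdot h),\qquad
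B(w)=\sum_j\varphi_0(\alpha_j),\qquad
\Lambda(w)=\tfrac12\sum_i\chi(\lambda_i(w)).
$$
The program is
$$
\Phi=\inf_w F(w),\qquad F=V+B+\Lambda .
$$
The term $V$ measures tracking error, and $B$ charges for return noise. The term $\Lambda$ vanishes when all weights are at most $\frac12-\frac1\nu$. It charges for latent directions that are observed only through weights near $\frac12$.

**The forecast.** Given $w$, let $S=\{j:\alpha_j<0.01\}$ and $m=|S|$. Put
$$
\Omega=(K+\nu I)^{-1},\quad M=\Omega_{SS},\quad D=\operatorname{diag}(\alpha_j)_{j\in S},\quad
\Delta=\det\big(D+\nu(I-D)M\big).
$$
Define $v_w$ by
$$
\log v_w=c_w+w\cdot y+\tfrac12(\Omega y)_S^\top M^{-1}(\Omega y)_S, \tag{4}
$$
$$
c_w=V(w)+\sum_{j\notin S}\varphi(\alpha_j)+0.35\,m-\log\Delta .
$$
If $S$ is empty, the quadratic term is zero and $\Delta=1$.

**Theorem 1.** *Let $R=I$, and let $n$ and $\widetilde K$ be arbitrary. The function $F$ is convex and attains its minimum. For every $w\in(-\infty,\frac12)^n$,*
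$$
\Phi\le G\le\mathcal E(v_w)\le V(w)+8B(w)+2\Lambda(w). \tag{5}
$$
*In particular,*
$$
\boxed{\ \Phi\le G\le 8\Phi\ }
$$
*and, at a minimizer of $F$, the forecast (4) has excess NLL at most $8G$.*

*The last inequality in (5) also holds, with the same forecast and the same right side, for any latent law satisfying $\mathbb Ee^{a\cdot(h,h_*)}\le e^{a^\top\widetilde Ka/2}$ for all $a$. The minimax excess NLL over these laws therefore lies in $[\Phi,8\Phi]$.*

The lower bound is an equality when $h_*$ is independent of $h$, since both sides then equal $\frac12\operatorname{Var}(h_*)$. Also, $\Phi=0$ if and only if $\operatorname{Var}(h_*)=0$. Conditioning on latent states preserves the Gaussian setting. Conditioning on the target state gives $\Phi=0$ and $v^\star=e^{h_*}$, which is the theorem of Huang and Wang.

### 3.2 Log-Linear Filters and Latent-State Recovery

Let $G_{\rm lin}$ be the infimum of $\mathcal E(v)$ over forecasts of the form $\log v=c+w\cdot y$. This class contains the exponentiated Kalman filter of Harvey, Ruiz and Shephard (1994).

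**Theorem 2.** *Let $R=I$. There is a universal constant $C$ such that*
$$
G\le G_{\rm lin}\le C\,G(1+G).
$$
*There is a sequence of models with $G\to\infty$ and $\liminf G_{\rm lin}/G^2>0$.*

*Over any family of models, with $n$ allowed to vary, $\mathbb E|\log v^\star-h_*|$ is bounded if and only if one can choose weights in each model so that, over the family,*
$$
\sup\operatorname{Var}(h_*-w\cdot h)<\infty,\qquad \sup\|w\|_2<\infty,\qquad \sup\max_jw_j<\tfrac12 . \tag{6}
$$

Thus a nonlinear term such as the one in (4) is necessary for a universal constant. Log-linear filters nevertheless decide whether the optimal forecast stays close to the state.

### 3.3 Sharp Thresholds in Persistent Regimes

Fix $n$, any nonsingular correlation matrix $R$, and vectors $x_1,\dots,x_n,x_*\in\mathbb R^d$. For $\tau\ge1$, let
$$
h_j=\tau\,x_j\cdot Z+g_j,\qquad h_*=\tau\,x_*\cdot Z+g_* . \tag{7}
$$
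Here $Z\sim\mathcal N(0,I_d)$. The vector $(g,g_*)$ is centered Gaussian and independent of $Z$, with covariance bounded uniformly in $\tau$. Consider the polyhedron
$$
P=\Big\{\sum_jw_jx_j:\ w_j\le\tfrac12\text{ for all }j\Big\}.
$$
Let $p$ be the point of $P$ nearest to $x_*$. Let $\kappa$ be the codimension in $P$ of the smallest face containing $p$.

**Theorem 3.** *With a remainder bounded in $L^2$ uniformly in $\tau\ge1$,*
$$
\log v^\star=\tfrac12\tau^2\|x_*-p\|^2+\tau\,p\cdot Z+\kappa\log\tau+O_{L^2}(1).
$$
*Consequently,*
$$
G=\tfrac12\tau^2\|x_*-p\|^2+\kappa\log\tau+O(1),
$$
*and $G$ is bounded if and only if $x_*$ lies in the relative interior of $P$.*

**Linear probing.** If $x_*=\sum_j w_jx_j$ for some unrestricted weights, then $w\cdot y$ estimates $h_*$ with bounded mean squared error. The NLL minimizer may still fail to recover $h_*$, even after an affine correction. When $p\ne0$, Theorem 3 gives
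$$
\operatorname{Corr}(\log v^\star,h_*)^2\longrightarrow\frac{(p\cdot x_*)^2}{\|p\|^2\|x_*\|^2}.
$$
For example, let the $x_j$ be the standard basis of $\mathbb R^n$, $n\ge2$, and let $x_*=(n-1,\frac12,\dots,\frac12)$. Then $p=(\frac12,\dots,\frac12)$, and the limit is at most $9/(4n)$. The squared correlation of $x_*\cdot y$ with $h_*$ tends to one.

**Cyclic spillovers.** For the rotation model the threshold has a closed form:
$$
T_c(\omega)=\frac\omega\pi\arctan\Big(5\tan\frac\pi\omega\Big).
$$

**Corollary 4.** *Consider the stationary model (1) with $A=\rho O$, $\omega>8$, $\Sigma_\eta=\sigma_\eta^2I\succ0$, and any nonsingular correlation matrix $\Sigma_\varepsilon$. Forecast asset $i$ one step ahead from a window of length $T\ge1$. Let $\rho\uparrow1$ with the other parameters fixed.*

*(a) If only the returns of asset $i$ are used, then*
$$
G=\begin{cases}
\Theta\big((1-\rho)^{-1}\big),&T<T_c(\omega),\\
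\tfrac12\log\frac1{1-\rho}+O(1),&T=T_c(\omega),\\
O(1),&T>T_c(\omega).
\end{cases}
$$
*For $\omega\ge17$ we have $4<T_c(\omega)<5$. The state itself is estimable with bounded mean squared error for every $T\ge2$.*

*(b) If the returns of all assets are used, then $G=\Theta((1-\rho)^{-1})$ for $T=1$, and $G=O(1)$ for $T\ge2$.*

All periods used by Huang and Wang exceed 17, so their window $T=21$ lies in the bounded regime. For $T\in\{2,3,4\}$, cross-asset inputs make the difference between bounded and divergent excess NLL.

## A Details on the Dimension-Free Formula

This appendix proves Theorem 1. We represent the Gaussian latent vector as
$$
h=X\beta,\qquad h_*=x_*\cdot\beta,\qquad \beta\sim\mathcal N(0,I_{n+1}),
$$
where $X=[K^{1/2}\ \ 0]$ has rows $x_j^\top$. Put
$$
u=x_*-X^\top w,\qquad H=I+X^\top X/\nu,\qquad H_w=I+X^\top\operatorname{diag}(\alpha)X .
$$
Then $V(w)=\|u\|^2/2$. The eigenvalues of $H^{-1}H_w$ are the $\lambda_i(w)$ and one extra eigenvalue $1$, which does not affect $\Lambda$. We will use two identities:
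$$
XH^{-1}X^\top=\nu(I-\nu\Omega), \tag{8}
$$
$$
\Lambda(w)=\max_{\Sigma\succeq0}\ \tfrac12\big[\log\det(I+\Sigma H)-\operatorname{tr}(\Sigma H_w)\big]. \tag{9}
$$
Both sides of (8) equal $\nu K(K+\nu I)^{-1}$.

For (9), write $H^{1/2}\Sigma H^{1/2}$ in an eigenbasis of $H^{-1/2}H_wH^{-1/2}$, and call its diagonal entries $s_i\ge0$. By Hadamard's inequality, the bracket is at most $\sum_i[\log(1+s_i)-\lambda_is_i]$, with equality for diagonal matrices. The $i$th term has maximum $\chi(\lambda_i)$.

By (9), $\Lambda$ is a supremum of affine functions of $w$. Since $V$ and $B$ are convex, so is $F$.

### A.1 Lower Bound

For $a\in\mathbb R^{n+1}$ and $\Sigma\succeq0$, put $t_j=-x_j\cdot a+\frac12x_j^\top\Sigma x_j$ and
$$
\Psi(a,\Sigma)=x_*\cdot a-\tfrac12\|a\|^2-\tfrac12\operatorname{tr}\Sigma
-\tfrac12\sum_j\big(x_j\cdot a+e^{t_j}-1\big)+\tfrac12\log\det(I+\Sigma H).
$$

**Lemma 5.** *For all $a$ and all $\Sigma\succeq0$, we have $G\ge\Psi(a,\Sigma)$.*

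*Proof.* By continuity, we may assume $\Sigma\succ0$. Let $W\sim\mathcal N(a,\Sigma)$ be independent of all other variables. Let $\pi_r$ and $q_r$ be the densities of $\beta$ and $\beta+W$ given $r$. Jensen's inequality gives
$$
\log v^\star=\log\int e^{x_*\cdot b}\pi_r(b)\,db
\ge\mathbb E\Big[x_*\cdot(\beta+W)+\log\frac{\pi_r(\beta+W)}{q_r(\beta+W)}\,\Big|\,r\Big].
$$
Take expectations, and write $\operatorname{Ent}$ for differential entropy. Then
$$
G\ge x_*\cdot a-\mathbb E\log\frac{\pi_r(\beta)}{\pi_r(\beta+W)}
+\operatorname{Ent}(\beta+W\mid r)-\operatorname{Ent}(\beta\mid r). \tag{10}
$$
Both entropies are finite. Indeed, the signs of the returns are independent of $(\beta,y)$, so $\operatorname{Ent}(\beta\mid r)=\operatorname{Ent}(\beta)+\operatorname{Ent}(\xi)-\operatorname{Ent}(y)$. The other entropy lies between this number and $\operatorname{Ent}(\beta+W)$.

Bayes' formula and $r_j^2e^{-x_j\cdot\beta}=\varepsilon_j^2$ give
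$$
\log\frac{\pi_r(\beta)}{\pi_r(\beta+W)}
=\beta\cdot W+\tfrac12\|W\|^2+\tfrac12\sum_j\big[x_j\cdot W+\varepsilon_j^2(e^{-x_j\cdot W}-1)\big].
$$
The expectation of this expression is
$$
\tfrac12\|a\|^2+\tfrac12\operatorname{tr}\Sigma+\tfrac12\sum_j(x_j\cdot a+e^{t_j}-1).
$$

The entropy difference in (10) equals the mutual information $\mathrm I(W;(\beta+W,r))$. Let $\widetilde\beta$ be the residual of the linear regression of $\beta$ on $y=X\beta+\xi$. It has covariance $H^{-1}$ and is independent of $W$. Since $W+\widetilde\beta$ is a function of $(\beta+W,r)$,
$$
\mathrm I(W;(\beta+W,r))\ge\operatorname{Ent}(W)-\operatorname{Ent}(W\mid W+\widetilde\beta)\ge\tfrac12\log\det(I+\Sigma H).
$$
For the last step, the linear regression of $W$ on $W+\widetilde\beta$ has residual covariance $(\Sigma^{-1}+H)^{-1}$, and Gaussian laws maximize entropy at a given covariance. Substitution in (10) proves the lemma. ∎

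**Lemma 6.** *We have $\max\Psi=\min F$, and both extrema are attained.*

*Proof.* For real $t$ and $\alpha>0$,
$$
\tfrac12(e^t-1)\ge\alpha t-\varphi_0(\alpha),
$$
with tangency at $\alpha=e^t/2$. Hence, for every $w$,
$$
\Psi(a,\Sigma)\le\Psi_w(a,\Sigma):=u\cdot a-\tfrac12\|a\|^2+B(w)
+\tfrac12\big[\log\det(I+\Sigma H)-\operatorname{tr}(\Sigma H_w)\big].
$$
The function $\Psi_w$ is concave, and its maximum is $F(w)$ by (9). Thus $\sup\Psi\le\inf F$.

Each term $x_j\cdot a+e^{t_j}-1$ is nonnegative. Therefore $\Psi\to-\infty$ as $\|a\|+\operatorname{tr}\Sigma\to\infty$, and $\Psi$ has a maximizer. At that point, choose $\alpha_j=e^{t_j}/2$. Then $\Psi_w$ and $\Psi$ have the same value and gradient there.

The point therefore satisfies the first-order condition for maximizing $\Psi_w$ over $\{\Sigma\succeq0\}$. By concavity it is a maximizer of $\Psi_w$, so $F(w)=\max\Psi$. ∎

### A.2 Upper Bound

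We first bound the loss of (4) in terms of $\Delta$, and then compare $\Delta$ with $\Lambda$.

**Lemma 7.** *For every latent law allowed in Theorem 1,*
$$
\mathcal E(v_w)\le V(w)+\sum_{j\notin S}\varphi(\alpha_j)+0.85\,m-\log\Delta .
$$

*Proof.* Let $z=M^{-1}(\Omega y)_S$. The quadratic term in (4) is $Q=\frac12z^\top Mz$. The assumption on the latent law implies that it is centered with covariance at most $\widetilde K$. Hence $\operatorname{Cov}(y)\preceq\Omega^{-1}$ and $\mathbb EQ\le m/2$. It suffices to prove
$$
\mathbb E[e^{h_*}/v_w]\le1, \tag{11}
$$
because then $\mathcal E(v_w)\le\mathbb E[\log v_w-h_*]\le c_w+m/2$.

Condition on $(h,h_*)$ and $\xi_{S^c}$. The vector $z=y_S+M^{-1}\Omega_{SS^c}y_{S^c}$ is then a translate of $\xi_S$. For a vector $b$ depending on the conditioning variables,
$$
\mathbb E\big[e^{-w_S\cdot\xi_S-Q}\mid h,h_*,\xi_{S^c}\big]
=\mathcal I\prod_{j\in S}\frac{e^{w_j\psi(1/2)}}{\Gamma(1/2)}, \tag{12}
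$$
where
$$
\mathcal I=\int_{\mathbb R^S}e^{-(t-b)^\top M(t-b)/2}\prod_{j\in S}e^{\alpha_jt_j-e^{t_j}}\,dt .
$$
Each factor $e^{\alpha_jt-e^t}$ is at most $1$ and has integral $\Gamma(\alpha_j)\le1/\alpha_j$.

For $J\subseteq S$, put $p_J=\det(\nu M_{JJ})$, with $p_\varnothing=1$. Since $0\prec\nu M\preceq I$, we have $0<p_J\le1$. Bound the factors indexed by $J$ by $1$, integrate the Gaussian factor over $t_J$, and then integrate over the other coordinates. Using $2\pi\nu=\pi^3$, we obtain
$$
\mathcal I\le\pi^{3|J|/2}\,p_J^{-1/2}\prod_{j\in S\setminus J}\alpha_j^{-1}
\le\pi^{3|J|/2}\,p_J^{-1}\prod_{j\in S\setminus J}\alpha_j^{-1}.
$$
Expansion in principal minors gives
$$
\Delta=\sum_{J\subseteq S}p_J\prod_{j\in J}(1-\alpha_j)\prod_{j\in S\setminus J}\alpha_j>0 .
$$
Apply the bound on $\mathcal I$ for the set $J$ to the term indexed by $J$. This yields
$$
\mathcal I\Delta\le(1+\pi^{3/2})^m .
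$$
On $S$ we have $w_j>0.49$. Also $\psi(\frac12)=-1.9635\ldots$, and
$$
\log(1+\pi^{3/2})+0.49\,\psi(\tfrac12)-\log\Gamma(\tfrac12)<1.883-0.962-0.572<0.35 .
$$
So (12) is at most $e^{0.35m}/\Delta$, uniformly in the conditioning variables.

Finally, $\mathbb Ee^{h_*-w\cdot h}\le e^{V(w)}$, and each $j\notin S$ contributes the factor $e^{\varphi(\alpha_j)}$ by (3) and independence. The product of these bounds is $e^{c_w}$, which proves (11). ∎

**Lemma 8.** *With $\log_+=\max(\log,0)$,*
$$
-\log\Delta\le2\Lambda(w)+(1+\log\nu)\,m+\sum_j\log_+\alpha_j .
$$

*Proof.* Let $D'$ and $D''$ be diagonal $n\times n$ matrices whose entries on $S$ are $\alpha_j$. Off $S$, let their entries be $1$ and $\max(1,\alpha_j)$, respectively. Put
$$
H'=I+X^\top D'X/\nu,\qquad H''=I+X^\top D''X/\nu .
$$
Writing $X_S$ for the rows indexed by $S$, we have $H'=H-X_S^\top(I-D)X_S/\nu$. By (8),
$$
\frac{\det H'}{\det H}=\det\big(I-(I-D)(I-\nu M)\big)=\Delta .
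$$
Expanding $\det H''=\det(I+D''K/\nu)$ in principal minors gives
$$
\det H''\le\det H'\prod_j\max(1,\alpha_j).
$$

Let $\lambda_i$ and $\lambda_i''$ be the eigenvalues of $H^{-1}H_w$ and $H^{-1}H''$, in increasing order. Since $H_w\preceq\nu H''$, we have $\lambda_i\le\nu\lambda_i''$. The quadratic form of $H''$ dominates that of $H$ on $\ker X_S$, which has codimension at most $m$. Hence $\lambda_i''\ge1$ for $i>m$. It follows that
$$
\sum_{i\le m}\log\lambda_i\le m\log\nu+\log\frac{\det H''}{\det H}
\le m\log\nu+\log\Delta+\sum_j\log_+\alpha_j .
$$
The inequality $-\log\lambda\le1+\chi(\lambda)$ finishes the proof. ∎

**Lemma 9.** *For $\alpha\ge0.01$, we have $\varphi(\alpha)+\log_+\alpha\le8\varphi_0(\alpha)$. For $0<\alpha\le0.01$, we have $\varphi_0(\alpha)>0.45$.*

*Proof.* The second claim holds because $\varphi_0$ decreases on $(0,\frac12)$ and $\varphi_0(0.01)=0.4508\ldots$.

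The functions $\varphi,\varphi_0$ and their first derivatives vanish at $\frac12$. The ratio of their second derivatives is
$$
\alpha\psi'(\alpha)=\int_0^\infty e^{-s}\frac{s/\alpha}{1-e^{-s/\alpha}}\,ds .
$$
This ratio is decreasing, tends to infinity at zero, and equals $\pi^2/4$ at $\frac12$.

Thus, for some $\alpha_0<\frac12$, the function $8\varphi_0-\varphi$ is concave on $(0,\alpha_0]$, and convex and nonnegative on $[\alpha_0,\infty)$. It is positive at $0.01$, since $\varphi(0.01)\le\log100-1.534<3.1$. It is therefore nonnegative on $[0.01,\infty)$. This proves the first claim for $\alpha\le1$.

For $\alpha\ge1$, the same ratio gives $\varphi\le(\pi^2/4)\varphi_0$. Moreover, $\varphi_0(\alpha)\ge(\alpha-1)\log2\ge(\log2)\log\alpha$. The claim follows from $\pi^2/4+1/\log2<8$. ∎

*Proof of Theorem 1.* Lemmas 5 and 6 give attainment and $G\ge\Phi$. Since $0.85+1+\log\nu<3.45$, Lemmas 7 and 8 give
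$$
\mathcal E(v_w)\le V(w)+2\Lambda(w)+\sum_{j\notin S}\big[\varphi(\alpha_j)+\log_+\alpha_j\big]+3.45\,m .
$$
By Lemma 9, the last two terms sum to at most $8B(w)$. This proves (5). The minimax statement follows because the stated class contains the Gaussian law. ∎

## B Details on Log-Linear Filters

This appendix proves Theorem 2, in the notation of Appendix A. By (3), a log-linear forecast has infinite excess NLL if some $w_j\ge\frac12$. Otherwise
$$
\mathcal E(e^{c+w\cdot y})=e^{U(w)-c}-1+c,\qquad U(w)=V(w)+\sum_j\varphi(\alpha_j).
$$
Minimizing over $c$ gives $G_{\rm lin}=\inf_wU(w)$.

**Upper bound.** Let $w$ minimize $F$. If $m=0$, Lemma 9 gives $U(w)\le8\Phi$. Otherwise $1\le m\le\Phi/0.45$, and we move the weights away from $\frac12$ as follows. Put
$$
t=\frac{e^{-2\Lambda(w)}}{400m},\qquad b=H_w^{-1}X^\top\mathbf 1_S,\qquad \delta_j=\alpha_j\,x_j\cdot b .
$$
The inequality $-\log\lambda\le1+\chi(\lambda)$ shows that $H_w\succeq e^{-1-2\Lambda(w)}H$. Together with (8), this gives
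$$
\|b\|^2+\sum_j\frac{\delta_j^2}{\alpha_j}=b^\top H_wb\le\nu m\,e^{1+2\Lambda(w)}\le\frac1t . \tag{13}
$$
Set $\alpha'=\alpha+t(\mathbf 1_S-\delta)$ and $w_j'=\frac12-\alpha_j'$. Since $b+X^\top\delta=X^\top\mathbf 1_S$, we have $x_*-X^\top w'=u+tb$. Hence $V(w')\le2V(w)+t$. By (13), we also have $|t\delta_j|\le\sqrt{t\alpha_j}$.

For $j\in S$, the bound $\sqrt{t\alpha_j}\le(t+\alpha_j)/2$ gives $t/2\le\alpha_j'<\frac12$. Therefore $\varphi(\alpha_j')\le\log\Gamma(\alpha_j')\le\log(2/t)$.

For $j\notin S$, we have $\alpha_j\ge0.01\ge4t$, so $|\alpha_j'-\alpha_j|\le\alpha_j/2$. Both $\varphi$ and $\varphi_0$ are comparable to $(\alpha-\frac12)^2$ on $[0.005,3]$, and to $\alpha\log(2\alpha)$ on $[1,\infty)$. Treating $\alpha_j\le2$ and $\alpha_j>2$ separately gives
$$
\varphi(\alpha_j')\le C\big[\varphi_0(\alpha_j)+t^2\delta_j^2/\alpha_j\big].
$$
Summing these estimates and using (13), we obtain
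$$
U(w')\le C(\Phi+1)+m\log(800m)+2m\Lambda(w)\le C'(\Phi+\Phi^2).
$$
The upper bound follows from $\Phi\le G$.

**Sharpness.** Let $h_1=\dots=h_n=\tau Z$ and $h_*=n\tau Z/2$, with $Z\sim\mathcal N(0,1)$ and $\tau=e^n$. Then $V(w)=\frac12\tau^2(\sum_j\alpha_j)^2$. The choice $\alpha_j=1/(n\tau)$ gives
$$
V=\tfrac12,\qquad B\le\tfrac n2,\qquad \Lambda\le\tfrac12\log(1+n\tau^2).
$$
So $G=O(n)$ by Theorem 1.

On the other hand, $\varphi(\alpha)\ge\log(1/\alpha)-2$ for all $\alpha>0$. This follows from (3) and $\log\Gamma(1+\alpha)>-0.13$. Hence, for every $w$,
$$
U(w)\ge\sum_j\big[\tfrac12\tau^2\alpha_j^2-\log\alpha_j-2\big]\ge n(\log\tau-2)=n(n-2).
$$
Thus $\liminf G_{\rm lin}/G^2>0$. The upper bound already proved forces $G\to\infty$.

**Recovery criterion.** By (2) and the bounds above, $\mathbb E|\log v^\star-h_*|$ is bounded over a family exactly when $\inf_wU(w)$ is bounded. The function $w\mapsto\varphi(\frac12-w)$ diverges at both ends of $(-\infty,\frac12)$ and is comparable to $w^2$ on compact subsets. Boundedness of $\inf_wU(w)$ is therefore equivalent to (6). ∎

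## C Details on Persistent Regimes

This appendix proves Theorem 3. Here $X$ has the rows $x_j^\top$ from (7). Constants $c,C>0$ may depend on the fixed data, but not on $\tau$.

**Bayes' formula.** Let $\sigma$ be the observed vector of signs. The joint density $\varrho(z,\sigma)$ of $(\log\varepsilon_j^2,\operatorname{sign}\varepsilon_j)_{j\le n}$ satisfies
$$
c\exp\sum_j\big(z_j/2-Ce^{z_j}\big)\le\varrho(z,\sigma)\le C\exp\sum_j\big(z_j/2-ce^{z_j}\big),
$$
because $R$ is positive definite. For $k\in\{0,1\}$, put $f_k(z)=\mathbb E[e^{kg_*}\varrho(z-g,\sigma)]$, with $\sigma$ held fixed. For every fixed $w\in(-\infty,\frac12]^n$,
$$
-C+\tfrac12\sum_jz_j-C\sum_je^{z_j}\le\log f_k(z)\le C_w+w\cdot z . \tag{14}
$$
The lower bound follows from Jensen's inequality. The upper bound holds because $\alpha z-ce^z$ is bounded above for $\alpha\ge0$. Both use the uniform bound on the covariance of $(g,g_*)$.

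Let $\zeta_j=g_j+\log\varepsilon_j^2$, and let $\gamma_\tau$ be the $\mathcal N(0,\tau^2I_d)$ density. Since $\log r_j^2=\tau x_j\cdot Z+\zeta_j$, we have $v^\star=\mathcal I_1/\mathcal I_0$, where
$$
\mathcal I_k=\int e^{k\,x_*\cdot s}\,\gamma_\tau(s)\,f_k(\tau XZ+\zeta-Xs)\,ds .
$$

**The relevant face.** Fix $k$. Let $p_k$ be the projection of $kx_*$ onto $P$, and put $u=kx_*-p_k$. We have $P=\frac12\sum_jx_j-\mathcal C$, where $\mathcal C$ is the cone generated by the $x_j$.

Take the smallest face of $\mathcal C$ containing $\frac12\sum_jx_j-p_k$. Let $J$ index the generators in this face, let $L$ be their span, and put $l_k=\dim L$. A point in the relative interior of a finitely generated cone is a strictly positive combination of its generators. Hence
$$
p_k=X^\top w,\qquad w_j=\tfrac12-\alpha_j,\qquad \alpha_j>0\text{ on }J,\qquad \alpha_j=0\text{ off }J .
$$
Optimality of the projection gives $x_j\cdot u\ge0$ for all $j$, with equality on $J$. So $u$ belongs to the convex cone
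$$
\mathcal K=\{b\in L^\perp:\ x_j\cdot b\ge0\text{ for all }j\}.
$$
Every face of a polyhedral cone is exposed. Thus some $b\in L^\perp$ has $x_j\cdot b>0$ for all $j\notin J$, and $\mathcal K$ has nonempty interior in $L^\perp$.

**Evaluating the integral.** Put $\widetilde f(z)=e^{-w\cdot z}f_k(z)$. Apply the upper bound in (14) with the weights on $J$ changed by $\pm c$, for a small $c$ and all choices of signs. Together with the lower bound, this gives
$$
-C+\sum_{j\in J}\alpha_jz_j-C\sum_je^{z_j}\le\log\widetilde f(z)\le C-c\sum_{j\in J}|z_j| . \tag{15}
$$
Completing the square and substituting $s=\tau Z+b$ yields
$$
\mathcal I_k=\exp\big(\tfrac12\tau^2\|u\|^2+\tau\,p_k\cdot Z+w\cdot\zeta\big)\ \mathbb E'\widetilde f(\zeta-Xb).
$$
Here $b=\tau^2u+\tau(Z'-Z)$, and $\mathbb E'$ integrates only over an independent $Z'\sim\mathcal N(0,I_d)$.

The projection $b_L$ has density at most $\tau^{-l_k}$, and $\sum_{j\in J}|x_j\cdot b|$ is a norm on $L$. The upper bound in (15) therefore gives
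$$
\mathbb E'\widetilde f(\zeta-Xb)\le C\tau^{-l_k}e^{c\|\zeta\|_1}.
$$

For a lower bound, restrict to the event
$$
\|(Z'-Z)_L\|\le1/\tau,\qquad (Z'-Z)_{L^\perp}\in\mathcal K,\qquad \|(Z'-Z)_{L^\perp}\|\le1 .
$$
Given $Z$, its probability is at least $c\tau^{-l_k}e^{-\|Z\|^2}$. On this event, $\|b_L\|\le1$ and $b_{L^\perp}\in\mathcal K$. Thus $x_j\cdot b\ge-C$ for all $j$, and $|x_j\cdot b|\le C$ on $J$. Using the lower bound in (15) and combining the two estimates, we get
$$
\big|\log\mathbb E'\widetilde f(\zeta-Xb)+l_k\log\tau\big|
\le C\Big(1+\|Z\|^2+\|\zeta\|_1+\sum_je^{\zeta_j}\Big).
$$
The right side is bounded in $L^2$. Hence
$$
\log\mathcal I_k=\tfrac12\tau^2\|kx_*-p_k\|^2+\tau\,p_k\cdot Z-l_k\log\tau+O_{L^2}(1).
$$
For $k=0$, the point $p_0=0$ is in the relative interior of $P$, so $l_0=\dim P$. For $k=1$, we have $p_1=p$ and $l_1=\dim P-\kappa$. Subtracting proves the expansion of $\log v^\star$, and taking expectations gives that of $G$. ∎

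## D Thresholds for the Spillover Model

This appendix proves Corollary 4. Put $\theta=2\pi/\omega$. Then $O=(\cos\theta)I+(\sin\theta)\mathcal J$, where $\mathcal J$ is orthogonal and skew-symmetric.

**Reduction to Theorem 3.** The coordinates of $O^{T+1-t}(h_t-\mu)$, for $1\le t\le T+1$, are independent stationary AR(1) processes. Each has covariance matrix
$$
\Xi_{st}=\frac{\sigma_\eta^2\rho^{|s-t|}}{1-\rho^2}.
$$
Set
$$
\tau^2=\frac1{\mathbf 1^\top\Xi^{-1}\mathbf 1}=\frac{\sigma_\eta^2}{1-\rho^2+T(1-\rho)^2}.
$$
By Cauchy–Schwarz, $\Xi-\tau^2\mathbf 1\mathbf 1^\top$ is positive semidefinite. Its entries stay bounded as $\rho\uparrow1$.

The model therefore has the form (7), with $\tau^2\sim\sigma_\eta^2/(2(1-\rho))$ and $x_*=e_i$. The return of asset $j$ at lag $t$ corresponds to the vector $O^te_j$.

**One asset.** Identify the plane spanned by $e_i$ and $\mathcal Je_i$ with $\mathbb R^2$. Then $x_*=(1,0)$ and $x_t=(\cos t\theta,\sin t\theta)$ for $1\le t\le T$. If $T=1$, then $x_*\notin P$ and $T<T_c$.

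Suppose $T\ge2$. The $x_t$ span the plane, so the state is estimable with bounded mean squared error. It remains to locate $q=\frac12\sum_tx_t-x_*$ relative to the cone $\mathcal C$.

If $(T-1)\theta>\pi$, then $\mathcal C=\mathbb R^2$ and $T>\omega/2>T_c$, as required. Otherwise $\mathcal C=\{L_1\ge0,\ L_T\ge0\}$, where the linear functionals $L_1$ and $L_T$ take the values $\sin(s-\theta)$ and $\sin(T\theta-s)$ at $(\cos s,\sin s)$. We have
$$
L_1(q)=\tfrac12\sum_{t=1}^{T-1}\sin t\theta+\sin\theta>0
$$
and
$$
L_T(q)=\tfrac12\sum_{t=1}^{T-1}\sin t\theta-\sin T\theta
=\tfrac12\sin^2\frac{T\theta}2\,\Big(\cot\frac\theta2-5\cot\frac{T\theta}2\Big).
$$
Since $0<T\theta/2<\pi$, the last expression has the sign of $T-T_c$. Thus $x_*$ lies outside $P$ for $T<T_c$, in the relative interior of an edge for $T=T_c$, and in the interior for $T>T_c$. Theorem 3 gives the three cases.

Finally, let $a=\tan(\pi/\omega)$. Strict concavity of $\arctan$ on $(0,\infty)$ gives $T_c<5$. The inequality $T_c>4$ is equivalent to $\tan(4\pi/\omega)<5a$, and hence to $26a^2-5a^4<1$. This holds for $\omega\ge17$, because then $a^2<0.036$.

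**All assets.** For $T=1$, the unique weights representing $e_i$ are $w=O^{-1}e_i$. They have $w_i=\cos\theta>\frac12$, so $x_*\notin P$.

For $T\ge2$, use the weight vector $\frac12O^{-t}e_i$ at lags $t=1,2$, and zero at the other lags. These weights represent $e_i$. Since $(\mathcal Je_i)_i=0$ and $0<2\theta<\pi/2$, each weight at lag $t\in\{1,2\}$ is at most $\frac12\max(\cos t\theta,\sin t\theta)<\frac12$. Hence $x_*$ is in the relative interior of $P$. Theorem 3 proves part (b). ∎

## E Related Work

**Losses for variance forecasts.** The identification of the NLL minimizer belongs to the theory of Bregman losses (Savage, 1971; Gneiting, 2011; Patton, 2011). On the logarithmic scale, it is the Bayes rule for LINEX loss (Zellner, 1986). We take this identification as known. Chen, Guntuboyina and Zhang (2016) and Dytso, Fauß and Poor (2020) give general lower bounds on Bayes risks. Deng, Shen and Chan (2026) compare excess QLIKE with squared error when the variances lie in a fixed compact interval. Theorem 1 gives matching bounds without such a restriction, and we know of no earlier characterization of $G$ that is uniform over Gaussian latent processes.

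**Stochastic volatility and latent-state filtering.** The closest classical result concerns squared error. The Kalman filter of Harvey, Ruiz and Shephard (1994) and the inequality of Van Trees (1968) place the optimal mean squared error between the values of
$$
\min_w\big\{\operatorname{Var}(h_*-w\cdot h)+s\|w\|^2\big\}
$$
at $s=2$ and $s=\pi^2/2$. These values differ by a factor of at most $\pi^2/4$. Theorem 3 shows that they cannot control the NLL.

Nelson and Foster (1994) and Nelson (1996) study optimal ARCH filters under continuous-record asymptotics. Banerjee and Gurvich (2025) obtain rates of near-optimality in squared error for score-corrected scalar Kalman filters. Livieri and Palmari (2026) analyze the local precision and stationary risk of scalar observation-driven filters. These works give finer constants in their asymptotic regimes than our uniform bound does.

**Variational methods.** Lemma 5 uses the Gibbs, or Donsker–Varadhan, variational inequality and the classical fact that Gaussian additive noise is least favorable for a Gaussian input (see Ihara, 1978). The duality in Lemma 6 is of the kind used in Gaussian variational inference (Opper and Archambeau, 2009; Khan et al., 2013). Our trial law is the exact posterior convolved with a Gaussian, which avoids an error term for approximating the posterior itself.

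Interior conditions for the integrability of exponential-family posteriors are also classical (Diaconis and Ylvisaker, 1979). A familiar example is that, under a flat prior on the log-variance, the posterior mean of a normal variance requires three observations. Theorem 3 describes the forecast on both sides of such a boundary and on each of its faces.

## F Limitations and Broader Implications

**Limitations.** We do not claim that the constant 8 is optimal. Theorems 1 and 2 assume independent return shocks, as in the calibration of Huang and Wang. Theorem 3 and Corollary 4 allow correlated shocks, but their remainders depend on the fixed model. All results concern population loss, so they do not address training error or what a network stores in its hidden layers.

**Broader implications.** The value $\Phi$ is a computable lower bound on the excess NLL of any architecture with a given input window, and (4) is a baseline within a constant factor of it. The results also bear on the interpretation of probes. A network may encode the latent state accurately and minimize the NLL exactly while its log-variance output correlates poorly with that state. A gap between a probe and an output head therefore does not by itself show that the head is misaligned.
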